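# The Exact Exponent of Sampling from Constrained Product Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Take $N$ independent random variables whose densities deviate from log-concavity by a total of $\beta$, and condition them on lying in a convex body. Rejection sampling handles the conditioned distribution in time $e^{\beta}\mathrm{poly}(N)$. Huang and Kannan ruled out polynomial time for $\beta=\omega(\log N\log\log N)$ unless 3SAT has a randomized $2^{o(n)}$ algorithm, and such algorithms have since been announced. We prove, with no complexity assumption, that $e^{(1-\epsilon)\beta}$ membership queries are necessary for every $\epsilon>0$, even for identically distributed variables with a known prior. We also determine the tradeoff between cost and approximation factor for integration. The same exponent holds for the time to integrate explicit instances, unless exhaustive search for circuit satisfiability can be beaten exponentially. For bodies given by linear inequalities, a deterministic reduction shows W[1]-hardness at $\beta=\omega(\log N)$, which answers the question left open by Huang and Kannan.

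**Keywords:** sampling, product distributions, log-concavity, lower bounds

## 1 Introduction

Suppose that every pipe of a water network carries a flow meter. Each meter gives a distribution for the flow in its own pipe, and a meter that sometimes sticks gives a distribution with two peaks. The true flows must balance at every junction. To combine the readings, we would like to sample from the product of the distributions, conditioned on these linear constraints.

This can be done in polynomial time when all the densities are log-concave. Huang and Kannan [8] asked how far from log-concave they can be before polynomial time is lost. We study the quantitative form of their question: *at exactly what rate does the cost grow with the deviation from log-concavity?*

**Model and definitions.** A product prior on $[0,1]^N$ is a function $F=e^f$ with $f(x)=\sum_i f_i(x_i)$. For a convex body $K\subseteq[0,1]^N$ we write $Z(K)=\int_K F$, and $F|_K$ denotes the distribution with density $F/Z(K)$ on $K$. Every body comes with a ball of radius $r$ contained in it. The body itself may be given by linear inequalities, by a membership program, or by a membership oracle. Logarithms are natural.

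**Lipschitz condition.** As in [8], $f$ is $\alpha$-Lipschitz in the $\ell_\infty$ norm, with $\alpha$ polynomially bounded. The normalizing constant of $F$ is then a product of one-dimensional integrals that are easy to approximate, so we leave $F$ unnormalized.

**Log-concavity.** The deviation of $f_i$ is the least $\beta_i$ such that
$$f_i(\lambda x+(1-\lambda)y)\ge\lambda f_i(x)+(1-\lambda)f_i(y)-\beta_i\qquad\text{for all }x,y,\lambda\in[0,1].$$
The *total deviation* of $F$ is $\sum_i\beta_i$. A prior of total deviation $\beta$ is $\beta$-close to log-concave in the sense of [1, 8]. For identically distributed coordinates the two notions coincide. All our hard priors have the form
$$F_{\phi,\beta}(x)=\prod_{i=1}^N\exp\Big(\frac{\beta}{N}\,\phi(x_i)\Big)$$
for a fixed Lipschitz function $\phi:[0,1]\to[0,1]$. They have total deviation at most $\beta$, and $\alpha=O(\beta)$.

**Problem statement.** In SAMPLE$(\zeta)$ we must output a point whose law is within total variation distance $\zeta$ of $F|_K$. In INTEGRATION$(R)$ we must output a number between $Z(K)/R$ and $R\,Z(K)$. A randomized algorithm for the latter must succeed with probability at least $2/3$.

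**Related work.** Applegate and Kannan [1] sample nearly log-concave densities at a cost proportional to $e^{2\beta}$. For correlated priors, Koutis [10] proved hardness at polylogarithmic deviation, and Huang and Kannan [8] lowered this to $\omega(\log N)$. For product priors, they proved that INTEGRATION$(2)$ has no polynomial time algorithm when $\beta=\omega(\log N\log\log N)$, unless 3SAT has a randomized $2^{o(n)}$ algorithm. They asked for a deterministic construction at $\omega(\log N)$. We know of no later improvement for product priors.

Subexponential algorithms for 3SAT were announced in 2026 [5, 16]; see [13] for a discussion. Given these algorithms, the theorems of [8] as stated no longer exclude anything. Our proofs do not use the new algorithms and are not affected by them.

Unconditional lower bounds are known when the *density* is hidden behind an oracle. Mathé and Novak [12] obtain a cost linear in the ratio between its largest and smallest values, and He and Zhang [7] treat log-smooth densities. These arguments conceal mass at an unknown location. A Lipschitz product density cannot conceal anything, since polynomially many evaluations reveal all its factors.

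**Our results.** Our main result is that rejection sampling has the optimal exponent. For every $\epsilon>0$ there is a function $\phi$ for which sampling from $F_{\phi,\beta}|_K$ takes $e^{(1-\epsilon)\beta}$ membership queries, and integration within a factor $R$ takes $e^{(1-\epsilon)\beta}/R^2$ queries. This is unconditional and holds for all $\beta$ between a constant and $N$ (Theorem 2, Section 3.2). Up to polynomial factors, $e^\beta$ and $1+e^\beta/R^2$ steps suffice (Section 2).

The exponent stays optimal for integration when the algorithm can read the membership program, unless satisfiability of $n$-input circuits can be decided in randomized time $2^{(1-\Omega(1))n}$ times a polynomial (Theorem 3).

For explicit linear constraints we answer the question of [8]. A deterministic reduction shows that integration is hard at $\beta=\omega(\log N)$ unless FPT $=$ W[1]. This holds for *every* smooth, efficiently computable $\phi$ that is not concave, and for approximation factors $e^{o(\beta)}$ (Theorem 1, Section 3.1).

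## 2 Warm-up: Rejection Sampling

We first record the upper bound that we are going to match. The argument is standard and rests on the following result.

**Fact 1 ([1, 11]).** *Let $\log G$ be concave and $\alpha$-Lipschitz, and let $K$ be given by a membership oracle. One can sample from $G|_K$ within total variation distance $\zeta$ in time $\mathrm{poly}(N,\alpha,1/r,\log(1/\zeta))$. One can estimate $\int_KG$ within a factor $1.1$, with probability $0.99$, in time $\mathrm{poly}(N,\alpha,1/r)$.*

**Proposition 1.** *For product priors of total deviation at most $\beta$, SAMPLE$(\zeta)$ can be solved in time $e^\beta\,\mathrm{poly}(N,\alpha,1/r,\log(1/\zeta))$. For $R\ge2$, INTEGRATION$(R)$ can be solved in time $(1+e^\beta/R^2)\,\mathrm{poly}(N,\alpha,1/r)$.*

*Proof.* The total deviation is at most $\max f-\min f\le\alpha$, so assume $\beta\le\alpha$. Evaluate $f_i$ on a grid of mesh $1/\lceil\alpha N\rceil$, and let $\hat f_i$ be the least concave function above these values. It is $\alpha$-Lipschitz, and $f_i-1/N\le\hat f_i\le f_i+\beta_i$. Put $G=\exp(1+\sum_i\hat f_i)$, so that $e^{-\beta-1}\le F/G\le1$. Fact 1 makes the accumulated error of all the draws below negligible at polynomial cost per draw.

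To sample, draw from $G|_K$ and accept with probability $F/G$. Give up after $\lceil e^{\beta+1}\log(2/\zeta)\rceil$ trials.

To integrate, write $Z(K)=\mu\int_KG$, where $\mu$ is the mean of $F/G$ under $G|_K$. Let $\hat\mu$ be the empirical mean of $n=\lceil10^8e^\beta/R^2\rceil$ draws. Its variance is at most $\mu/n$.

If $n\mu\ge400$, then $|\hat\mu-\mu|\le\mu/4$ with probability at least $0.96$. This always applies when $R<100$. If $n\mu<400$, then $\hat\mu\ge e^{-\beta-1}\ge100\mu/R^2$, and $\hat\mu\le25\mu$ with probability at least $0.96$ by Markov's inequality. So for $R\ge100$, in either case, $R\hat\mu/50$ is within a factor $R/2$ of $\mu$ with probability at least $0.96$. ∎

## 3 Lower Bounds

### 3.1 Explicit Linear Constraints

The problem CLIQUE asks whether a graph on $n$ vertices has a clique of size $k$. It is W[1]-complete [6], and we read FPT $=$ W[1] as saying that some algorithm solves it in time $\tau(k)n^{O(1)}$ for some function $\tau$. This would imply subexponential time for 3SAT [6], and the converse is not known.

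**Theorem 1.** *Let $\phi:[0,1]\to[0,1]$ be twice continuously differentiable and not concave. Let $\beta(N)\le N$ and $R(N)\ge1$ satisfy $\beta=\omega(\log N)$ and $\log R=o(\beta)$. Assume that $\phi$, $\beta$ and $R$ are computable in polynomial time. Consider the prior $F_{\phi,\beta}$ on polytopes given by rational inequalities, with $r=1/(2N)$.*

*If INTEGRATION$(R)$ has a deterministic polynomial time algorithm, then FPT $=$ W[1]. If INTEGRATION$(R)$ or SAMPLE$(1/2)$ has a randomized polynomial time algorithm, then CLIQUE has a randomized fixed-parameter algorithm.*

**Sketch of the approach.** Knauer, König and Werner [9] reduce CLIQUE to norm maximization by cutting the non-edges out of a product of $k$ polygons. We replace each polygon by a cube of dimension $O(\log n)$ that carries an error-correcting code. The gap then depends only on $k$, and a deviation of $O(k^2\log k\log n)$ is enough to detect it. For other lower bounds from W[1]-hardness with a logarithmic parameter, see [14].

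For $x\in[-1,1]^p$, let $\Delta(x)=\frac1p\sum_j(1-|x_j|)$. We assume $n\ge3$ and $k\ge2$.

**Lemma 1.** *Let $\ell=8\lceil\log n\rceil$ and $p=k\ell$. From the graph one can compute, in deterministic polynomial time, a polytope $Q$ with $[-\frac12,\frac12]^p\subseteq Q\subseteq[-1,1]^p$ and the following properties. If there is a $k$-clique, then $Q$ contains a point of $\{\pm1\}^p$. If some $x\in Q$ has $\Delta(x)<1/(8k)$, then there is a $k$-clique.*

*Proof.* A Hamming ball of radius $\ell/4$ covers at most an $e^{-\ell/8}\le1/n$ fraction of $\{\pm1\}^\ell$. So we can greedily give the vertices words $c_v\in\{\pm1\}^\ell$ at pairwise distance more than $\ell/4$.

Split $x\in[-1,1]^p$ into blocks $x^1,\dots,x^k$ of length $\ell$. For all $i<j$ and $b,b'\in\{\pm1\}^\ell$, impose
$$\langle b,x^i\rangle+\langle b',x^j\rangle\le7\ell/4,$$
unless $\langle b,c_v\rangle+\langle b',c_w\rangle>7\ell/4$ for some adjacent vertices $v,w$. Since $2^\ell=n^{O(1)}$, this takes polynomial time. The cube $[-\frac12,\frac12]^p$ is feasible, and so is the concatenation of the words of any $k$-clique.

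Suppose $x\in Q$ and $\Delta(x)<1/(8k)$. Then $\|x^i\|_1>7\ell/8$ for every $i$. Let $b^i\in\{\pm1\}^\ell$ be a sign vector of $x^i$. For each $i<j$, the inequality for $(b^i,b^j)$ fails at $x$, so it was omitted because of some edge $vw$. Both $\langle b^i,c_v\rangle$ and $\langle b^j,c_w\rangle$ then exceed $3\ell/4$. Thus $c_v$ is the unique word within distance $\ell/8$ of $b^i$, and likewise for $c_w$ and $b^j$. The vertices decoded from $b^1,\dots,b^k$ are therefore pairwise adjacent. ∎

*Proof (of Theorem 1).* Choose rationals $0<a<b<1$ with $\phi''>0$ on $[a,b]$. Let $\iota$ be the increasing affine map of $[-1,1]$ onto $[a,b]$, and put
$$\bar\phi=\frac{\phi(a)+\phi(b)}2,\qquad\psi(x)=\bar\phi-\frac{\phi(\iota(x))+\phi(\iota(-x))}2.$$
The function $\psi$ is Lipschitz, strictly concave and zero at $\pm1$. Hence there is a rational $c\in(0,1)$ with
$$c(1-|x|)\le\psi(x)\le(1-|x|)/c.$$

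For large $N\ge n$, define $K\subseteq[0,1]^N$ as follows. The first $p$ coordinates are $(1+x_j)/2$ for a point $x\in Q$. Each of the $2p$ numbers $\iota(\pm x_j)$ gets $\lfloor(N-p)/(2p)\rfloor$ further coordinates, which must lie within $1/N$ of it. The remaining coordinates, fewer than $2p$, are free.

This polytope contains a ball of radius $1/(2N)$ centered above $x=0$. The part of $K$ above a set $X\subseteq Q$ has volume $V\,\mathrm{vol}(X)$ for a known number $V$. For a constant $C$ depending only on $\phi$, every $y\in K$ above $x$ satisfies
$$\Big|\frac1N\sum_i\phi(y_i)-\bar\phi+\frac1p\sum_j\psi(x_j)\Big|\le\frac{Cp}N.$$

The points with $\Delta(x)\ge1/(8k)$ therefore contribute at most
$$Z_{\rm no}=V2^p\exp\Big(\beta\Big(\bar\phi-\frac c{8k}+\frac{Cp}N\Big)\Big)$$
to $Z(K)$. If there is no clique, these are all the points.

If there is a clique, take $x^*\in Q\cap\{\pm1\}^p$ and $\rho=c^2/(32k)$. The cube $(1-\rho)x^*+\rho[-\frac12,\frac12]^p$ lies in $Q$, and $\Delta\le2\rho$ on it. So $Z(K)$ is at least
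$$Z_{\rm yes}=V\rho^p\exp\Big(\beta\Big(\bar\phi-\frac c{16k}-\frac{Cp}N\Big)\Big).$$

We have $p\le16k\log N$, $\beta=\omega(\log N)$ and $\log R=o(\beta)$. Hence there is an $N_0(k)$ such that, for all $N\ge\max(n,N_0(k))$,
$$\log\frac{Z_{\rm yes}}{Z_{\rm no}}=\frac{c\beta}{16k}-\frac{2Cp\beta}N-p\log\frac2\rho\ \ge\ 2\log R+5.$$
We try $N=n,n+1,\dots$ until this inequality holds. An $R$-approximation of $Z(K)$ then decides CLIQUE, in total time $\mathrm{poly}(n+N_0(k))$.

Finally, if there is a clique, a point drawn from $F|_K$ has $\Delta(x)<1/(8k)$ with probability at least $1-e^{-5}$. A sampler with error $1/2$ produces such a point of $K$ with probability above $0.49$. By Lemma 1, this point certifies the clique. ∎

### 3.2 General Convex Bodies

We now prove the main result. The prior is known to the algorithm, and only queries to the membership oracle are counted.

**Theorem 2.** *For every $\epsilon\in(0,1)$ there are a Lipschitz function $\phi:[0,1]\to[0,1]$ and constants $\beta_0,r>0$ such that the following hold for the prior $F_{\phi,\beta}$ whenever $\beta_0\le\beta\le N$.*

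*(a) For $1\le R\le e^{(1-\epsilon)\beta/2}$, every randomized algorithm for INTEGRATION$(R)$ makes at least $e^{(1-\epsilon)\beta}/R^2$ queries in the worst case.*

*(b) Every algorithm for SAMPLE$(1-\epsilon)$ makes at least $e^{(1-\epsilon)\beta}$ queries in the worst case.*

The construction also bounds running time. Say that an instance is *explicit of size $S$* if $N,\alpha,1/r\le S$, and the $f_i$ and membership in $K$ are given by programs of length at most $S$. On rational inputs of $b$ bits, these programs must run in time $S\cdot\mathrm{poly}(b)$ for a fixed polynomial.

**Theorem 3.** *Suppose that, for some $\epsilon\in(0,1)$, INTEGRATION$(2)$ can be solved in time $e^{(1-\epsilon)\beta}S^{O(1)}$ on explicit instances of size $S$ and total deviation at most $\beta$. Then satisfiability of Boolean circuits with $n$ inputs and size $s\ge n$ can be decided in randomized time $2^{(1-\epsilon/2)n}s^{O(1)}$.*

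We know of no such satisfiability algorithm, even for CNF formulas of unbounded width; see [13, Section 1.2].

**Main idea.** We cut about $e^\beta$ caps off a convex body and secretly put one back. Hiding a cap is a standard device in oracle lower bounds (see, e.g., [2]). Each cap has relative volume about $e^{-\beta}$, so it affects the answer only if the prior is nearly $e^\beta$ times larger there than in the rest of the body. This uses the whole deviation budget. Almost all factors of the prior must be at their maximum on the cap, and almost all must be at their minimum on the rest.

Following [8], we tie coordinates to affine functions of a point and reward certain values modulo one. The difficulty is that the caps line a curved surface, and we must recognize this surface while giving up almost none of its area. We do so with high powers of the affine functions. On a paraboloid these powers satisfy many integer relations, so their values modulo one lie close to a short list of targets. Slightly off the paraboloid the relations break, and almost all the values miss their targets. The dimension count behind this is in the spirit of interference alignment [3, 15].

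**Some notation.** We write $|u|$ for the Euclidean norm of a vector, and $\|y\|$ for the distance from a real number $y$ to the nearest integer. Let
$$P_m=\{(u,s):u\in[0,1]^m,\ |u|^2\le s\le2m\}.$$
This set is convex. The *depth* of $z=(u,s)$ is $g(z)=s-|u|^2$. We use the following van der Corput estimate.

**Fact 2 ([4, Section 7], [17, Section 2]).** *Let $q$ be a real polynomial of degree at most $D$ in $n$ variables, in which some nonconstant monomial has a coefficient of absolute value at least $\mu\ge1$. Then $\big|\int_{[0,1]^n}e^{2\pi iq(x)}dx\big|\le C_{n,D}\,\mu^{-1/D}$.*

**The basic test.** The next lemma separates points of depth at most $h^{\kappa+1}$ from points of depth at least $h$. It is essential that $\kappa$ does not depend on $m$, and that $H$ does not depend on $h$.

**Lemma 2.** *Let $\gamma\in(0,1)$, let $A$ and $m$ be positive integers, and put $\kappa=A+3$. There are positive integers $J,D$, a rational $\delta\in(0,1/20)$, a number $H\ge J$, and a set $\mathcal C\subset\mathbb Q^J$ of at most $e^H$ targets for which the following holds.*

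*For every sufficiently small $h>0$ there is a finite nonempty list of tests. Each test is a tuple $L=(L_1,\dots,L_J)$ of affine functions on $\mathbb R^{m+1}$ with rational coefficients. The errors of a point $z\in P_m$ for a test $L$ and a target $c$ are the $J$ numbers $\|h^{-\kappa}L_j(z)^D-c_j\|$.*

*(a) If $g(z)\le h^{\kappa+1}$, then for every test there is a target for which all errors are at most $\delta$.*

*(b) Say that $z$ fools a test if, for some target, more than $\gamma J$ errors are at most $4\delta$. If $g(z)\ge h$, then $z$ fools at most an $e^{-AH}$ fraction of the tests.*

*Proof.* *The affine functions.* Let $\mathcal P$ be the space of real polynomials in $z=(u,s)$ of degree at most $D$. Let $\mathcal I_j\subseteq\mathcal P$ consist of the multiples of $g^j$, and let $n_j$ be its codimension. Since $g$ has degree two, as $D\to\infty$ we have
$$n_j=\binom{D+m+1}{m+1}-\binom{D-2j+m+1}{m+1}=(2j+o(1))\frac{D^m}{m!}.$$
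Fix $D\ge2\kappa$ so large that $n':=(\kappa-1)n_1$ is at most $n_\kappa-1$. Let $\ell_1,\dots,\ell_J$ be the functions $1+\langle a,z\rangle$ with $a\in\{1,\dots,\lceil D/\gamma\rceil\}^{m+1}$.

Every collection of more than $\gamma J$ of the powers $\ell_j^D$ spans $\mathcal P$. Indeed, by the multinomial theorem, a nonzero linear functional on $\mathcal P$ maps $(1+\langle a,z\rangle)^D$ to a nonzero polynomial in $a$ of degree at most $D$. By the Schwartz–Zippel lemma, this polynomial vanishes on at most a $\gamma$ fraction of the grid.

Call a set $U$ of $n'$ indices *free* if the powers $\ell_j^D$, $j\in U$, are linearly independent modulo $\mathbb R+\mathcal I_\kappa$. This subspace has codimension $n_\kappa-1\ge n'$. So every set of more than $\gamma J$ indices contains a free set.

*The targets.* The substitution $s=|u|^2$ annihilates $\mathcal I_1$. Hence the integer polynomials $\ell_j(u,|u|^2)^D$ span a real space of dimension at most $n_1$, and they generate a free abelian group of rank at most $n_1$. So there are polynomials $q_1,\dots,q_{n_1}$ and an integer matrix $W$ with
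$$\ell_j(u,|u|^2)^D=\sum_iW_{ji}\,q_i(u).\tag{1}$$
Let $C_0=\max_j\sum_i|W_{ji}|$. For an integer $E$, put
$$\mathcal C=\{We/E:e\in\{0,\dots,E-1\}^{n_1}\},\qquad\delta=C_0/E,\qquad H=n_1\log E.$$
Since $n'=(A+2)n_1$, we can fix $E$ so large that $\delta<1/20$, $H\ge J$, and
$$2^JE^{n_1}(11\delta)^{n'}\le E^{-An_1}=e^{-AH}.\tag{2}$$

*The tests.* For $\rho=(\lambda,w)\in[0,1]\times[0,1]^m$, define
$$\rho z=\big(\lambda u+w,\ \lambda^2s+2\lambda\langle u,w\rangle+|w|^2\big).$$
This map is affine in $z$, and $g(\rho z)=\lambda^2g(z)$. The test belonging to $\rho$ is $L_j(z)=\ell_j(\rho z)$. For now $\rho$ is uniformly distributed. We discretize it at the end.

*Property (a).* Let $u'=\lambda u+w$. Round each number $h^{-\kappa}q_i(u')$ to the nearest multiple of $1/E$, modulo one. By (1), this gives a target $c$ with
$$\|h^{-\kappa}\ell_j(u',|u'|^2)^D-c_j\|\le\delta/2\qquad\text{for all }j.$$
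The point $\rho z$ lies within $h^{\kappa+1}$ of $(u',|u'|^2)$, and both points lie in a bounded region independent of $h$. Passing to $\rho z$ changes each error by $O(h)$, which is below $\delta/2$ for small $h$.

*Property (b).* Fix a free set $U$. We show that the random vector $(h^{-\kappa}\ell_j(\rho z)^D)_{j\in U}$ becomes equidistributed modulo one as $h\to0$, uniformly over $z\in P_m$ with $g(z)\ge h$.

Take a nonzero $\nu\in\mathbb Z^U$, and let $p=\sum_{j\in U}\nu_j\ell_j^D$. Put $\tilde p(u,\eta)=p(u,\eta+|u|^2)$. Since $p\notin\mathbb R+\mathcal I_\kappa$, some nonconstant monomial $u^{\mathbf a}\eta^i$ with $i\le\kappa-1$ has a coefficient $b\ne0$ in $\tilde p$. Consequently $\tilde p(w,\lambda^2g(z))$, as a polynomial in $(\lambda,w)$, has the coefficient $b\,g(z)^i$ at the nonconstant monomial $w^{\mathbf a}\lambda^{2i}$. Its absolute value is at least $|b|h^{\kappa-1}$.

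On the other hand,
$$p(\rho z)=\tilde p(w+\lambda u,\lambda^2g(z)).$$
The substitution $w\mapsto w-\lambda u$ turns this into the previous polynomial. It acts linearly on polynomials of degree at most $2D$ without constant term, with norm bounded uniformly over $u\in[0,1]^m$. Hence $h^{-\kappa}p(\rho z)$ has a nonconstant coefficient of absolute value $\Omega(1/h)$, uniformly in $z$. By Fact 2, the Fourier coefficient of our random vector at $\nu$ tends to zero uniformly in $z$.

Now fix a target. The event that all errors in $U$ are at most $5\delta$ is a box of measure $(10\delta)^{n'}$ in the torus. Majorize its indicator by a trigonometric polynomial of mean less than $(11\delta)^{n'}$. Only finitely many frequencies occur, so the event has probability at most $(11\delta)^{n'}$ once $h$ is small.

There are at most $2^JE^{n_1}$ pairs of a free set and a target. By (2), with probability at least $1-e^{-AH}$, no target has more than $\gamma J$ errors of size at most $5\delta$.

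Finally, round $\rho$ down to a regular rational grid. By uniform continuity, a fine enough grid changes every error by at most $\delta$, for all $z\in P_m$. The tests belonging to the grid points form the required list. ∎

**Parameters.** Let $1/\gamma\ge20$ be an integer, and set
$$A=4/\gamma^3,\qquad\kappa=A+3,\qquad d=(2\kappa+3)/\gamma,\qquad t=3/\gamma^2,\qquad m=td.$$
Take $J,D,\delta,H,\mathcal C$ from Lemma 2. Then fix an integer $M\ge m$ such that $\gamma\log M\ge\max(5,H)$ and $h=M^{-2}$ is small enough for the lemma. All these quantities, and the list of tests, depend only on $\gamma$.

The growing parameter is a multiple $k$ of $1/\gamma$. Put
$$\Lambda=dk\log M,\qquad T=\lfloor\gamma\Lambda/H\rfloor,\qquad\theta=dk/M^2.$$
We assume that $\beta$ is large in terms of $\gamma$ and that
$$\gamma\beta\le\Lambda\le\beta\le N.\tag{3}$$
Our choices give
$$5dk\le\gamma\Lambda,\qquad k\le T,\qquad JT\le HT,\qquad\gamma\Lambda/2\le HT\le\gamma\Lambda.\tag{4}$$

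**The basic bodies.** We work in $P=(P_d)^k$, which has volume at most $(2d)^k$. A point $z\in P$ consists of blocks $z_i=(u_i,s_i)$.

Divide $[0,1]^d$ into $M^d$ equal cubes, and let $\mathcal G$ be the set of their centers. A *cell* is an element $v\in\mathcal G^k$, so there are $e^\Lambda$ cells. A point $z$ lies *above* $v$ if every $u_i$ is in the cube centered at $v_i$.

For every $I\subseteq\{1,\dots,k\}$ of size $(1-\gamma)k$ and every $w\in\mathcal G^I$, consider the constraint
$$\sum_{i\in I}\big(g(z_i)+|u_i-w_i|^2\big)\ge\theta.\tag{5}$$
It is linear, because each summand equals $s_i-2\langle u_i,w_i\rangle+|w_i|^2$. Call it *near* the cell $v$ if $\sum_{i\in I}|w_i-v_i|^2\le4\theta$.

Let $B_0$ be the set of points of $P$ that satisfy all the constraints. Let $B_v\supseteq B_0$ be the set of points of $P$ that satisfy all constraints not near $v$. These sets are convex.

**Lemma 3.** *(a) Every point of $B_0$ has at least $\gamma k$ blocks of depth at least $h$.*

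*(b) Every point of $P$ above $v$ belongs to $B_v$.*

*(c) Each constraint is near at most $e^{2\gamma\Lambda}$ cells, and each cell has at most $e^{2\gamma\Lambda}$ constraints near it.*

*(d) A point outside $B_0$ belongs to $B_v$ for at most $e^{2\gamma\Lambda}$ cells $v$.*

*Proof.* If $z$ lies above $v$, then $\sum_i|u_i-v_i|^2\le\theta/4$.

For (a), suppose fewer than $\gamma k$ blocks have depth at least $h$. Choose $I$ to avoid them, and take $w_i=v_i$. The left side of (5) is at most $kh+\theta/4=\theta/d+\theta/4<\theta$.

For (b), take a constraint that is not near $v$. By the triangle inequality, $\sum_{i\in I}|u_i-w_i|^2\ge(2\sqrt\theta-\sqrt\theta/2)^2>\theta$.

For (c), nearness means that the integer vector $(M(w_i-v_i))_{i\in I}$ has squared length at most $4dk$. The number of such vectors is at most
$$e^{4dk}\Big(\sum_{j\in\mathbb Z}e^{-j^2}\Big)^{dk}\le e^{5dk}\le e^{\gamma\Lambda}.$$
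Given the constraint, there are $M^{\gamma dk}=e^{\gamma\Lambda}$ choices for $v$ outside $I$. Given the cell, there are at most $2^k\le e^{\gamma\Lambda}$ choices for $I$.

For (d), we may assume the point is in $P$. Fix a constraint that it violates. The point can belong to $B_v$ only if that constraint is near $v$. ∎

**The random checks.** A *check* consists of a tuple $(i_1,\dots,i_t)\in\{1,\dots,k\}^t$ and a test from Lemma 2. It applies the test to
$$(u_{i_1},\dots,u_{i_t},\ s_{i_1}+\dots+s_{i_t})\in P_m.$$
This point depends linearly on $z$, and its depth is $g(z_{i_1})+\dots+g(z_{i_t})$.

Draw $T$ checks, choosing all tuples and tests independently and uniformly. They give $JT$ affine functions of $z$. A *pattern* $c\in\mathcal C^T$ assigns a target to each check, and so defines $JT$ errors for each $z$. By (4), there are at most $e^{\gamma\Lambda}$ patterns.

Call $z\in B_0$ *exceptional* if, for some pattern, more than $3\gamma JT$ of its errors are at most $4\delta$.

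**Lemma 4.** *With probability at least $0.9$, the exceptional points have volume at most $e^{-\beta}(2d)^k$.*

*Proof.* A random tuple misses a given set of at least $\gamma k$ blocks with probability at most $e^{-\gamma t}$. So the probability that some such set is missed by more than $\gamma T$ tuples is at most
$$2^k2^Te^{-\gamma^2tT}\le e^{-T}.$$
Fix tuples for which this does not happen.

Fix $z\in B_0$. By Lemma 3(a), all but at most $\gamma T$ checks apply their test to a point of depth at least $h$. These tests are fooled independently, each with probability at most $e^{-AH}$. By (3) and (4), the probability that more than $\gamma T$ of them are fooled is at most
$$2^Te^{-\gamma AHT}\le e^{\gamma\Lambda-2\Lambda/\gamma}\le e^{-3\beta/2}.$$
Otherwise, for every pattern, all but at most $2\gamma T$ checks have at most $\gamma J$ errors of size at most $4\delta$. Then $z$ is not exceptional.

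The expected exceptional volume is thus at most $e^{-3\beta/2}(2d)^k$. By Markov's inequality, the claimed bound fails with probability at most $e^{-T}+e^{-\beta/2}\le0.1$. ∎

**Construction of the hard instance.** Choose a rational $Y$ such that $|L_j|\le Y-1$ on $P_m$ for all tests. Choose a rational $\xi\in(0,1)$ such that $h^{-\kappa}y^D$ changes by at most $\delta$ when $y$ moves by at most $\xi$ inside $[-Y,Y]$.

Let $\chi(y)$ be $1$ for $\|y\|\le2\delta$, be $0$ for $\|y\|\ge3\delta$, and be linear in $\|y\|$ in between. For each number $a$ occurring as an entry of a target, choose a rational affine injection $\iota_a:[-Y,Y]\to[0,1]$. Give these maps a common slope and disjoint images. Define
$$\phi(\iota_a(y))=\chi(h^{-\kappa}y^D-a),$$
and extend $\phi$ piecewise linearly to a Lipschitz function from $[0,1]$ to $[0,1]$. It depends only on $\gamma$. The prior is $F=F_{\phi,\beta}$.

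Given a pattern $c$, we *lift* a set $B\subseteq P$ to a set $K^c(B)\subseteq[0,1]^N$ as follows.

- The first $(d+1)k$ coordinates are $z/(2d)$ for a point $z\in B$.
- Each of the $JT$ affine functions gets $\lfloor(N-(d+1)k)/(JT)\rfloor$ *tied* coordinates. If the function has value $y$ at $z$, and its entry in $c$ is $a$, these coordinates must lie in $\iota_a([y-\xi,y+\xi])$.
- The remaining coordinates are free.

By (3) and (4), at least $(1-2\gamma)N$ coordinates are tied. On a tied coordinate, $\phi=1$ if the corresponding error of $z$ is at most $\delta$, and $\phi=0$ if that error exceeds $4\delta$.

Lifting preserves convexity, and $\mathrm{vol}\,K^c(B)=V\,\mathrm{vol}\,B$ for a number $V$ independent of $B$ and $c$.

The body $B_0$ contains the box given by $u_i\in[0,1]^d$ and $d+1\le s_i\le2d$, since there the left side of (5) is at least $k/2\ge\theta$. Each affine function involves a bounded number of coordinates, with bounded coefficients. So $K^c(B_0)$ contains a known ball whose radius $r$ depends only on $\gamma$.

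**Proof outline.** The next lemma shows that restoring the cap above a single cell multiplies the integral by roughly $e^{\beta-\Lambda}$ or more. By Lemma 3(d), finding that cap takes roughly $e^\Lambda$ queries. The choice of $\Lambda$ then gives the tradeoff.

**Lemma 5.** *Suppose the checks satisfy the bound of Lemma 4. For every cell $v$ there is a pattern $c$ with*
$$Z(K^c(B_v))\ge e^{(1-10\gamma)\beta-\Lambda}\,Z(K^c(B_0)).$$

*Proof.* Take any pattern. On the lift of a point of $B_0$ that is not exceptional, $\phi$ vanishes on all but a $3\gamma$ fraction of the tied coordinates. Counting the other coordinates too, $F\le e^{5\gamma\beta}$ there. Since $F\le e^\beta$ everywhere,
$$Z(K^c(B_0))\le V(2d)^k(e^{5\gamma\beta}+1)\le Ve^{6\gamma\beta}.\tag{6}$$
The last step uses $2(2d)^k\le e^{5dk}\le e^{\gamma\beta}$.

Now let $\sigma=h^{\kappa+1}/M=M^{-\gamma d}$. Consider the points of $P$ above $v$ whose blocks all have depth at most $\sigma$. They lie in $B_v$ by Lemma 3(b), and their volume is $e^{-\Lambda}\sigma^k=e^{-(1+\gamma)\Lambda}$.

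For such a point, every check sees depth at most $t\sigma\le h^{\kappa+1}$. By Lemma 2(a), some pattern makes all its errors at most $\delta$. There are at most $e^{\gamma\Lambda}$ patterns, so a single pattern $c$ does this on a set of volume at least $e^{-(1+2\gamma)\Lambda}$. On the lift of this set $F\ge e^{(1-2\gamma)\beta}$. Hence
$$Z(K^c(B_v))\ge Ve^{(1-4\gamma)\beta-\Lambda}.$$
Comparing with (6) proves the lemma. ∎

*Proof (of Theorem 2).* Take $\gamma=1/\lceil20/\epsilon\rceil$, and put $R=1$ in part (b). The possible values of $\Lambda$ are the positive multiples of a constant. So for large $\beta$ we can choose $k$ with
$$(1-12\gamma)\beta\le\Lambda+2\log R\le(1-11\gamma)\beta.$$
Then $\Lambda\ge(\epsilon-12\gamma)\beta\ge\gamma\beta$, and (3) holds.

Fix checks that satisfy the bound of Lemma 4. By the pigeonhole principle, one pattern $c$ works in Lemma 5 for a set $\mathcal V$ of at least $e^{(1-\gamma)\Lambda}$ cells. Write $K_0=K^c(B_0)$ and $K_v=K^c(B_v)$, and supply the same inner ball with all these bodies. For $v\in\mathcal V$,
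$$Z(K_v)\ge R^2e^{\gamma\beta}Z(K_0).\tag{7}$$
Choose $v\in\mathcal V$ uniformly. By Lemma 3(d), any fixed point lies in $K_v\setminus K_0$ with probability at most
$$e^{2\gamma\Lambda}/|\mathcal V|\le e^{3\gamma\beta-\Lambda}\le R^2e^{-(1-15\gamma)\beta}=:p.$$

Run an algorithm that makes at most $q$ queries on $K_0$ and on $K_v$, with the same random choices. The runs agree unless the run on $K_0$ queries a point of $K_v\setminus K_0$. That run does not depend on $v$, so this has probability at most $qp$.

For (a), inequality (7) shows that no output is correct for both bodies. Both runs are correct with probability at least $1/3$, and hence $qp\ge1/3$. For large $\beta$ this gives $q\ge e^{(1-\epsilon)\beta}/R^2$.

For (b), suppose $q\le e^{(1-\epsilon)\beta}$, and treat the output as one more query. For some $v$, the run on $K_v$ outputs a point of $K_v\setminus K_0$ with probability at most $(q+1)p\le2e^{-5\gamma\beta}$. By (7), $F|_{K_v}$ gives this set probability at least $1-e^{-\gamma\beta}$. The total variation error is at least $1-3e^{-\gamma\beta}$, which exceeds $1-\epsilon$ for large $\beta$. ∎

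*Proof (of Theorem 3).* Suppose the integration algorithm takes time $O(e^{(1-\epsilon)\beta}S^a)$. Choose $\gamma$ so small that
$$\frac{1-\epsilon}{1-11\gamma}+(4a+1)\gamma\le1-\frac\epsilon2.\tag{8}$$
The tests, the targets and $\phi$ are described by finitely many rationals, which we build into the reduction.

Given a circuit with $n$ inputs, where $n$ is large, take the least possible $\Lambda\ge n\log2$, and let $\beta=N=\lceil\Lambda/(1-11\gamma)\rceil$. Then (3) holds. Number the cells lexicographically from zero. Call a cell *satisfying* if the last $n$ bits of its number satisfy the circuit.

Let $B_*$ be the set of points of $P$ that obey every constraint (5) which is near no satisfying cell. This set is convex. It equals $B_0$ if the circuit is unsatisfiable, and it contains some $B_v$ otherwise.

To decide whether a point $z\in P$ lies in $B_*$, find a cell above which it lies. By Lemma 3(b), every constraint violated by $z$ is near this cell. List these constraints, and for each violated one, evaluate the circuit on all cells near it. Both lists are generated by backtracking over short integer vectors, and Lemma 3(c) bounds their lengths. So $K^c(B_*)$ and $K^c(B_0)$ give explicit instances of size $S=e^{4\gamma\Lambda}s^{O(1)}$.

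Draw the checks at random. For every pattern $c$, estimate $Z(K^c(B_*))$ and $Z(K^c(B_0))$ within a factor $2$. Taking medians of $O(n)$ runs makes all estimates correct with probability at least $0.9$. Accept if, for some $c$, the first estimate is more than four times the second.

Suppose all estimates are correct. An unsatisfiable circuit is rejected, because the two bodies coincide. For a satisfiable circuit, Lemmas 4 and 5 show that, with probability at least $0.9$, some pattern has true ratio at least $e^{\gamma\beta}>16$. The circuit is then accepted. The total time is
$$e^{\gamma\Lambda}\cdot e^{(1-\epsilon)\beta}\cdot e^{4a\gamma\Lambda}s^{O(1)}.$$
Since $\Lambda=n\log2+O(1)$, inequality (8) bounds this by $2^{(1-\epsilon/2)n}s^{O(1)}$. ∎

## 4 Conclusions and Open Problems

Over general convex bodies, the exponent of rejection sampling cannot be improved, even when the variables are independent and identically distributed. For explicit linear constraints, polynomial time ends at logarithmic deviation for every smooth non-concave shape, provided that CLIQUE has no randomized fixed-parameter algorithm.

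The bodies in Theorems 2 and 3 use exponentially many constraints, and we do not know the exact exponent for polytopes with polynomially many facets. Also, the function $\phi$ in Theorem 2 depends on $\epsilon$ and oscillates rapidly. It remains open what the exponent is for a fixed simple shape, such as a density with two peaks.
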